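# Minimax Regret of Personalized Online Federated Multi-Kernel Learning with Limited Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

In online federated multi-kernel learning (MKL), $K$ clients use a dictionary of $N$ kernels to predict on their own data streams for $T$ time instants. Existing algorithms upload the gradient of a whole random feature model, so their regret bounds are linear in $T$ at any fixed uplink bandwidth. This paper determines the minimax regret, up to logarithmic factors, when the server stores the model and each memoryless client uploads $b$ bits and downloads $B\ge b$ bits per instant. For convex Lipschitz losses it is the smaller of $KT$ and

$$K\sqrt T+\sqrt{NKT/b}+(KT)^{3/4}b^{-1/4}+KT/\sqrt B .$$

For smooth losses, the last two terms become $(KT)^{2/3}b^{-1/3}+KT/B$. Thus the cost of finding a good kernel adds to the cost of learning with it, and one uplink bit per instant suffices for sub-linear regret if the downlink grows with $T$. The same algorithm also gives every client near-optimal regret against the best function for its own data.

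## 1 Introduction

Federated learning lets clients train a predictor through a server while their samples stay local. When samples arrive sequentially and a suitable kernel is unknown, the kernel and the predictor must be learned together online. Three difficulties arise.

**Limited Bandwidth:** Messages in both directions contain few bits, and the uplink is usually the narrower link.

**Light Clients:** A client may be unable to store or evaluate a model for every kernel.

**Client-Specific Targets:** The best function for one client may be poor for another.

Hong and Chae [3] and Ghari and Shen [1] represent each kernel by $D$ random features (RFs) [4]. In the POF-MKL algorithm of [1], a client uploads updates for $M$ kernels, and the server regret is $\tilde O(K\sqrt{NT/M}+KT\sqrt{d/D})$ in dimension $d$. The best bound we know for light clients is $\tilde O(K\sqrt T+\sqrt{NKT}+KT/\sqrt D)$, attained by FOMD-OMS of Li et al. [2]. All these methods upload at least $D$ numbers per client and instant. Reducing the approximation term therefore requires a wider uplink.

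This paper introduces **a**daptive **f**eature **a**llocation MKL (AFA-MKL), which separates the uplink from the model size. The server asks one-bit questions about individual features. It tests every kernel cheaply and gives more features to kernels that correlate with the loss derivatives. The contributions are as follows.

**c1.** The server regret bounds of [1, 2] are improved by polynomial factors under limited bandwidth, with a further gain for smooth losses (Theorem 2).

**c2.** At the same time, every client competes with its own best function in hindsight (Theorem 1).

**c3.** A lower bound for all protocols with memoryless clients shows that both guarantees are optimal up to logarithmic factors, jointly in $K$, $T$, $N$, the two bandwidths and the smoothness (Theorem 3).

## 2 Problem Statement and Preliminaries

At time $t\in[T]$, client $k\in[K]$ receives $x_{k,t}\in\mathbb R^d$, predicts $\hat y_{k,t}$, sees the label $y_{k,t}$, and incurs the loss $\mathcal L(\hat y_{k,t},y_{k,t})$. The data are arbitrary but do not depend on the algorithm's randomness. Write $n=KT$.

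Let $\mathbb H_i$ be the reproducing kernel Hilbert space of the $i$-th kernel $\kappa_i$. The comparator class is

$$\mathbb F=\Big\{\sum_{i=1}^N f_i:\ \sum_{i=1}^N\|f_i\|_{\mathbb H_i}\le C\Big\}.$$

It contains every single-kernel expansion $\sum_r\alpha_r\kappa_i(\cdot,x_r)$ with $\sum_r|\alpha_r|\le C$, which is the type of comparator used in [1]. The norm constraint takes the place of a regularizer.

In a **$(b,B)$-protocol**, the server sends each client $B$ bits at the start of each instant. The client predicts, sees its label, and returns $b$ bits. Clients keep no state between instants, and all parties share randomness.

For a continuous shift-invariant kernel with $\kappa_i(0)=1$, draw $\rho$ from its spectral measure and, independently, $\varphi$ uniformly from $[0,2\pi]$. Let $\pi_i$ be the law of $\omega=(\rho,\varphi)$, and put $\phi_\omega(x)=\cos(\rho^\top x+\varphi)$. Then $\kappa_i(x,x')=2\mathbb E_{\pi_i}[\phi_\omega(x)\phi_\omega(x')]$ [4]. The reproducing property and the Cauchy–Schwarz inequality give

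$$\Big|\sum_r g_rf(x_r)\Big|\le\sqrt2\,\|f\|_{\mathbb H_i}\Big(\mathbb E_{\pi_i}\Big[\Big(\sum_r g_r\phi_\omega(x_r)\Big)^2\Big]\Big)^{1/2}.\tag{1}$$

Let $L$ be the Lipschitz constant of the loss and $\chi\in[1,\infty]$ its normalized smoothness, as specified in Section 3.2. The rate studied below is

$$\Gamma_K(b,D)=K\sqrt T+\sqrt{\frac{Nn}{b}}+\min\Big\{\Big(\frac{n^3}{b}\Big)^{1/4},\Big(\frac{\chi n^2}{b}\Big)^{1/3}\Big\}+\min\Big\{\frac n{\sqrt D},\frac{\chi n}D\Big\}.\tag{2}$$

In $\Gamma_1$, both $K=1$ and $n=T$ are substituted.

## 3 Online Federated MKL with Adaptive Feature Allocation

To see why allocation matters, suppose every kernel had $P$ features. The usual approximation and sampling estimates would give $n/\sqrt P+\sqrt{NPn/b}$, which is at least $(Nn^3/b)^{1/4}$. AFA-MKL avoids the factor $N^{1/4}$ by making the kernels compete for a common budget.

### 3.1 Algorithm

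Rescale predictions and losses so that $L=C=1$. Fix integers $1\le b\le D$ and a confidence level $\delta\in(0,1)$. Let $\lambda=\lceil c_0\ln(2NKT/\delta)\rceil$, where $c_0$ is a sufficiently large absolute constant.

We first describe one *instance* serving $K$ clients. With $\Gamma=\Gamma_K(b,D)$, its parameters are

$$\beta=\min\{\chi,n/\Gamma\},\qquad a_0=3000\lambda^2\Gamma,\qquad H=700\lambda^2a_0,$$

$$P=N\Big\lceil\frac{\lambda^2+\beta n/\Gamma}{N}\Big\rceil,\qquad \eta=\frac{6H}P,\qquad A=8400\lambda^2 .$$

If $a_0>n$, the instance always predicts zero. Assume from now on that $a_0\le n$.

If $\beta=\chi$, set $\ell_{k,t}=\mathcal L(\cdot,y_{k,t})$. Otherwise use the Moreau envelope $\ell_{k,t}(u)=\min_z\{\mathcal L(z,y_{k,t})+\frac\beta2(u-z)^2\}$. In both cases $\ell_{k,t}$ is convex and $1$-Lipschitz, and its derivative is $\beta$-Lipschitz.

The *levels* are the integers $j\ge0$ with $a_j:=2^ja_0\le n$. A *bundle* of kernel $i$ contains $4^j$ fresh independent features from $\pi_i$ at every level $j$. A level-$j$ feature $p$ has:

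- a function $\phi_p=\phi_{\omega_p}$ and a threshold $a_p=a_j$;
- a query probability $q_p=1/(4^{j+1}\lambda P)$;
- a counter $S_p$, initially zero.

Time is divided into *stages*. When a stage starts, all features are discarded and every kernel starts its *epoch* $0$. When a kernel starts epoch $e$, it draws one bundle of *probes* and $2^eP/N$ bundles of *model features*. Probes last until the epoch ends and are never used for prediction. Model features last until the stage ends.

Each model feature has a weight $v_p$, initially $2^{-\lambda}$, and is *retired* once $v_p=1$. Let $V$ be the total weight, including retired features. The server's model at the start of instant $t$ is

$$f_t=\sum_{p:\,v_p<1}c_p\phi_p,\qquad c_p=-\eta\,v_pS_p/a_p^2 .\tag{3}$$

**Algorithm 1** (one instance at time $t$)

1. The server draws $D$ independent terms. Each equals $A\,\mathrm{sign}(c_p)\phi_p$ with probability $|c_p|/A$, and zero with the remaining probability. It broadcasts these terms, whose average is $\hat f_t$.
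2. It also sends each client $b$ independent queries. A query names feature $p$ with probability $q_p$, and is blank with the remaining probability.
3. Client $k$ evaluates $\hat f_t(x_{k,t})$. After seeing its label, it computes $g_{k,t}=\ell'_{k,t}(\hat f_t(x_{k,t}))$. It answers each query naming $p$ with an independent random sign of mean $g_{k,t}\phi_p(x_{k,t})$.
4. The server adds $\hat\gamma_{p,t}$ to $S_p$, where $\hat\gamma_{p,t}$ is the sum of the answers about $p$ divided by $bq_p$.
5. Every probe with $|S_p|\ge a_p$ is permanently *marked*. Every model feature with $|S_p|\ge a_p$ and $v_p<1$ doubles $v_p$ and resets $S_p$ to zero.
6. An epoch is *complete* once at least $6000\lambda^2$ of its probes are marked.
7. The stage ends if **(I)** $V\ge P$, or **(II)** its complete epochs have together drawn at least $P$ model bundles. Otherwise, each kernel whose epoch has just become complete starts its next epoch at time $t+1$.

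Appendix A verifies that the sampling probabilities are valid. Personalization uses $K+1$ instances.

**Algorithm 2** (AFA-MKL)

1. Run a shared instance for all clients, and a personal instance for each client. A personal instance uses $K=1$ and $n=T$, with $\lambda$ unchanged. Every instance computes derivatives at its own predictions.
2. Let $u^0_{k,t}$ and $u^1_{k,t}$ be the shared and personal predictions. The server sends a weight $w_{k,t}$, initially zero, and the client predicts $\hat y_{k,t}=(1-w_{k,t})u^0_{k,t}+w_{k,t}u^1_{k,t}$.
3. The client returns one more random sign $\zeta_{k,t}$, of mean $\mathcal L'(\hat y_{k,t},y_{k,t})(u^1_{k,t}-u^0_{k,t})/(2A)$. Here $\mathcal L'$ is any subgradient.
4. The server projects $w_{k,t}-\zeta_{k,t}/\lceil\sqrt T\rceil$ onto $[0,1]$ to obtain $w_{k,t+1}$.

**Complexity.** A feature is named by its position in the shared randomness, which takes $O(\lambda)$ bits. Per instant, a client uploads $2b+1$ bits and downloads $O(\lambda D)$ bits. It performs $O(dD)$ arithmetic operations and evaluates three scalar derivatives. The server's cost is polynomial in $N$, $K$, $T$, $D$, $d$ and $\lambda$.

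### 3.2 Regret Analysis

The client and server regrets are

$$\mathcal R_{k,T}=\sum_t\mathcal L(\hat y_{k,t},y_{k,t})-\min_{f\in\mathbb F}\sum_t\mathcal L(f(x_{k,t}),y_{k,t}),$$

$$\mathcal R_{s,T}=\sum_{k,t}\mathcal L(\hat y_{k,t},y_{k,t})-\min_{f\in\mathbb F}\sum_{k,t}\mathcal L(f(x_{k,t}),y_{k,t}).$$

The analysis uses three assumptions.

**(as1)** Each $\mathcal L(\cdot,y)$ is convex and $L$-Lipschitz on $\mathbb R$.

**(as2)** Its derivative is $(\chi L/C)$-Lipschitz. The value $\chi=\infty$ imposes no condition.

**(as3)** Each kernel is continuous and shift-invariant, with $\kappa_i(0)=1$.

These assumptions also cover a convex loss that is $L$-Lipschitz only on $[-C,C]$, as in [1]. Extend it with slopes $\pm L$, take $\chi=\infty$, and clip the final prediction to $[-C,C]$. For least squares with $|y|\le C$, extending along the tangents instead gives $L=4C$ and $\chi=1$.

The first theorem concerns individual clients. It and Theorem 2 are proved in Appendix A.

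**Theorem 1.** *Under (as1)–(as3), with probability at least $1-\delta$, AFA-MKL satisfies*

$$\mathcal R_{k,T}=O\big(LC\lambda^5\,\Gamma_1(b,D)\big)\qquad\text{for all }k\in[K].$$

Summing this bound over clients multiplies every term by $K$. The main theorem gives a better dependence on $K$ in both uplink terms.

**Theorem 2.** *Under (as1)–(as3), with probability at least $1-\delta$, AFA-MKL satisfies*

$$\mathcal R_{s,T}=O\big(LC\lambda^5\,\Gamma_K(b,D)\big).$$

*The shared instance alone satisfies the same bound with $b$ uplink bits.*

The implied constants are absolute. In particular, they do not depend on $d$ or on the kernels. The following converse is proved in Appendix B.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For all positive integers $K,T,N,b,B$ and all $\chi\in[1,\infty]$, there are a dimension, a dictionary and a loss satisfying (as1)–(as3), and a distribution on data with $\|x_{k,t}\|=1$, such that every $(b,B)$-protocol has*

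$$\mathbb E\,\mathcal R_{s,T}\ge c\,LC\min\{KT,\Gamma_K(b,B)\}.$$

*The same statement holds for the regret of any specified client, with $\min\{T,\Gamma_1(b,B)\}$.*

Given $b\le B$, take $D$ of order $B/\lambda$ and use $\min\{b,D\}$ queries. If $B=O(\lambda)$, predict zero instead. Theorems 2 and 3 then match up to a factor $O(\lambda^6)$. Since predictions are bounded by $AC$, choosing $\delta=1/(2n)$ also gives the upper bound in expectation.

**Table 1.** Resources per client and instant, and server regret. Logarithms, $L$ and $C$ are omitted.

| Algorithm | Uplink | Downlink | Server regret |
|---|---|---|---|
| POF-MKL [1] | $MD$ reals | $ND$ reals | $K\sqrt{NT/M}+n\sqrt{d/D}$ |
| FOMD-OMS [2] | $D$ reals | $D$ reals | $K\sqrt T+\sqrt{Nn}+n/\sqrt D$ |
| AFA-MKL, $\chi=\infty$ | $b$ bits | $D$ bits | $K\sqrt T+\sqrt{Nn/b}+n^{3/4}b^{-1/4}+n/\sqrt D$ |
| AFA-MKL, $\chi=1$ | $b$ bits | $D$ bits | $K\sqrt T+\sqrt{Nn/b}+n^{2/3}b^{-1/3}+n/D$ |

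**Comparison with [1].** To give regret $\tilde O(K\sqrt T)$, the server bound of [1] needs about $NdT$ uplink reals per client and instant. Theorem 2 needs $O(1+(N+T)/K)$ bits, or $O(1+(N+\sqrt T)/K)$ bits for least squares. The client bound of [1] uses the running shared models as its benchmark, and these may all fit that client poorly. Theorem 1 instead uses the client's own best fixed function.

**Comparison with [2].** With $b=D$, the kernel selection term falls from $\sqrt{Nn}$ to $\sqrt{Nn/D}$. The third term of (2) is then absorbed, since $(n^3/D)^{1/4}\le\sqrt n+n/\sqrt D$. When only the uplink is limited, the approximation term $n/\sqrt b$ is replaced by $n^{3/4}b^{-1/4}$. For smooth losses, the dependence on $D$ also improves from $n/\sqrt D$ to $n/D$.

Li et al. show that clients with unrestricted resources gain nothing from collaboration in the worst case, so bandwidth lower bounds need some restriction on clients. Theorem 3 extends to clients with $b'$ bits of memory on replacing $(b,B)$ by $(b+b',B+b')$, because the server can hold their state.

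**Comparison with other communication-limited learning.** Yang et al. [5] obtain optimal regret in terms of a compressor's contraction ratio, using clients that store error vectors. Yuan et al. [6] treat bit-limited estimation over Sobolev classes from i.i.d. data. The necessity of $K\sqrt T$ is known [9], and the lower bound $\sqrt{Nn/b}$ adapts the hide-and-seek argument of [8, 7].

Several tools also come from earlier work. The broadcast is Maurey sparsification, used for communication in [7]. Doubling a kernel's share follows Clarkson's reweighting idea [10], and doubling a feature's weight follows reward doubling [11]. The levels resemble precision sampling [12], and replacing used probes is sketch switching [13].

## 4 Conclusions

For memoryless clients, the worst-case regret of online federated MKL is a sum of four costs: online prediction, kernel selection, learning through the uplink, and describing a model through the downlink. AFA-MKL attains this sum up to logarithmic factors, for the server and for every client. The constants and logarithmic factors are large and have not been optimized, and no empirical claim is made. Data chosen in response to past predictions are not covered.

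## Appendix A: Proof of Theorems 1 and 2

Both appendices take $L=C=1$ and use the Donsker–Varadhan inequality

$$\mathbb E_QF\le \mathrm{KL}(Q\|Q_0)+\ln\mathbb E_{Q_0}e^F.\tag{4}$$

We also use Freedman's inequality [17]: a martingale started at zero, with increments bounded by $R$ and total conditional variance at most $\sigma^2$, ends outside $[-x,x]$ with probability at most $2\exp(-x^2/(2\sigma^2+2Rx/3))$.

The two theorems follow from a guarantee for one instance.

**Lemma 4.** *For each instance, with probability at least $1-\delta/(4K)$, the predictions $\hat f_t(x_{k,t})$ have regret $O(\lambda^5\Gamma)$ against $\mathbb F$ on the data of the clients it serves.*

*Proof.* We treat the shared instance; the proof for a personal instance is identical. If $a_0>n$, predicting zero has regret at most $n<a_0$. So assume $a_0\le n$.

Each probabilistic claim below excludes polynomially many events in $N,K,T,\lambda$, each of probability at most $2e^{-\lambda}$. For large $c_0$, their union has probability at most $\delta/(4K)$.

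Let $f^*$ be a best comparator and put $g^*_{k,t}=\ell'_{k,t}(f^*(x_{k,t}))$. Both are deterministic. For an array $h=(h_{k,t})$, define

$$G^h_{s,t}(\omega)=\sum_{u=s}^t\sum_kh_{k,u}\phi_\omega(x_{k,u}),\qquad \bar G^h_{s,t}(\omega)=\max_{s\le u\le t}|G^h_{s,u}(\omega)|.$$

The superscript is omitted when $h=g$. Note that $\bar G_{s,t}\le n$.

**Step 0: Deterministic bounds.** Checking both branches of each minimum in (2) gives

$$\Gamma\ge K\sqrt T\ge\sqrt n,\qquad \beta n/D\le\Gamma,\qquad \beta n^2/b\le\Gamma^3.\tag{5}$$

Hence $nP/b\le3\lambda^2\Gamma^2$ and $\lambda^2\le P\le N+\lambda^2+n$. There are at most $\lambda$ levels, and a bundle has at most $\frac43n^2/a_0^2\le n$ features.

At the start of any instant, the complete epochs of the current stage have drawn fewer than $P$ model bundles. A kernel in epoch $e$ accounts for $(2^e-1)P/N$ of them. Thus $2^e\le N$, and each kernel has at most $\lambda$ epochs per stage.

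That kernel holds $2(2^e-1)P/N+P/N$ model bundles. Summing over kernels gives fewer than $3P$ model bundles, and fewer than $4P$ bundles including probes. Therefore $\sum_pq_p\le1$.

The initial weights in a stage sum to at most $3Pn2^{-\lambda}\le1$. So $V\le P+1$ at the start of every instant, and $\sum_p|c_p|\le\eta(P+1)/a_0\le A$. Algorithm 1 is therefore well defined.

Label each potential feature by its kernel, drawing time, bundle and position. There are at most $NT(P+1)n$ labels, each with its own independent randomness.

**Step 1: The counters are accurate.** Put $\gamma_{p,u}=G_{u,u}(\omega_p)$. Let $\xi_{p,u}=\hat\gamma_{p,u}-\gamma_{p,u}$ while $p$ exists, and $\xi_{p,u}=0$ otherwise. We claim that, for all $p$ and $s\le t$,

$$\Big|\sum_{u=s}^tr_u\xi_{p,u}\Big|\le a_p/100\tag{6}$$

for two choices of multipliers: $r_u=1$, and $r_u$ equal to $G_{s,u}(\omega_p)/(2a_p)$ clipped to $[-1,1]$.

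The derivatives at time $u$ do not depend on that instant's queries. Reveal the derivatives first, and then the queries and answers one at a time. The sum in (6) becomes a martingale with $nb$ or fewer increments, each of conditional variance at most $1/(b^2q_p)$. At level $j$, the total variance is at most

$$\sigma^2:=\frac n{bq_p}\le12\cdot4^j\lambda^3\Gamma^2\le\frac{a_p^2}{10^5\lambda}.$$

The increments are bounded by $2/(bq_p)=2\sigma^2/n\le2\sigma^2/a_p$. Freedman's inequality proves (6).

**Step 2: Large weights certify a gain.** A *run* of a model feature is a maximal interval $[s,t]$ during which it is used with the same weight $v<1$. Drop the index $p$, and write $S_u=\sum_{r=s}^u\hat\gamma_r$ and $G_u=G_{s,u}(\omega_p)$. Throughout the run $|S_{u-1}|<a$, so

$$|G_u|\le a+a/100+K\le2a.\tag{7}$$

In particular, the clipping in (6) is inactive. Telescoping $\frac12S_u^2-\frac12(S_u-G_u)^2$ gives

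$$\sum_{u=s}^tS_{u-1}\gamma_u=\frac12S_t^2-\frac12(S_t-G_t)^2-\frac12\sum_{u=s}^t\gamma_u^2-\sum_{u=s}^tG_u\xi_u\ \ge\ \frac12S_t^2-\frac{a^2}{40}.$$

The inequality uses both cases of (6), together with $\sum_u\gamma_u^2\le K^2T\le(a/100)^2$.

A run that ends in a doubling has $S_t^2\ge a^2$. If the feature's final weight is $v_p$, the weights of these runs sum to $v_p-2^{-\lambda}$. There is at most one other run, and its weight is $v_p$. By (3), the feature's contribution to $-\sum g_{k,t}f_t(x_{k,t})$ is at least

$$\eta\Big(\frac{19}{40}(v_p-2^{-\lambda})-\frac{v_p}{40}\Big)\ge\eta\Big(\frac{v_p}3-2^{-\lambda}\Big).$$

Summing over features, every stage with final total weight $V$ satisfies

$$\sum_{\text{stage}}g_{k,t}f_t(x_{k,t})\le-\eta(V/3-1).\tag{8}$$

A feature has at most $\lambda$ runs. If it was drawn at time $s_p$ and its stage ends at $t$, then (7) also gives

$$\bar G_{s_p,t}(\omega_p)>2\lambda a_p\quad\Longrightarrow\quad p\text{ is retired}.\tag{9}$$

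**Step 3: The probes measure each kernel's correlation.** For $0\le x\le n$ and $u>0$, summing over the levels gives

$$\frac{x^2}{4u^2}-\frac14\ \le\ \sum_j4^j\mathbf 1\{x\ge2^ju\}\ \le\ \frac{4x^2}{3u^2},\tag{10}$$

where the left inequality requires $u\ge a_0$. Both follow by considering the largest $j\ge0$ with $2^ju\le x$, if one exists.

Consider an epoch of kernel $i$ starting at $s$. For $t$ in this epoch, let $Y_t$ be the number of probes marked by the end of instant $t$, and let $m_t=\mathbb E_{\pi_i}[\bar G_{s,t}^2]/a_0^2$. We claim that

$$m_t/32-2\lambda\le Y_t\le11m_t+\lambda.\tag{11}$$

By (6), $Z^-\le Y_t\le Z^+$, where $Z^-$ counts the probes with $\bar G_{s,t}(\omega_p)\ge2a_p$ and $Z^+$ counts those with $\bar G_{s,t}(\omega_p)\ge a_p/2$.

Fix $(i,s)$. Consider a modified execution, with the same randomness, in which an epoch of kernel $i$ starting at $s$ is never declared complete. Its probes then affect only their own answers, counters and marks. The derivatives in this execution are consequently independent of these probes.

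Conditionally on those derivatives, $Z^\pm$ are sums of independent indicators. By (10), $\mathbb EZ^+\le16m_t/3$ and $\mathbb EZ^-\ge m_t/16-1/4$. Any sum $Z$ of independent indicators satisfies $\mathbb Ee^{Z-2\mathbb EZ}\le1$ and $\mathbb Ee^{\mathbb EZ/2-Z}\le1$. Markov's inequality therefore gives $Z^+\le2\mathbb EZ^++\lambda$ and $Z^-\ge\mathbb EZ^-/2-\lambda$, except with probability $2e^{-\lambda}$.

The two executions have the same derivatives through the last instant of the true epoch. A union bound over $(i,s,t)$ proves (11).

It follows that an epoch completed at $t$ has

$$m_t\ge545\lambda^2.\tag{12}$$

Before the last instant of any epoch, (11) gives $m_t\le(439\lambda)^2$. Hence every epoch $[s,t]$, complete or not, satisfies

$$\|G_{s,t}\|_{L_2(\pi_i)}\le439\lambda a_0+K\le440\lambda a_0.$$

Each kernel has at most $\lambda$ epochs in a stage. By (1) and the definition of $\mathbb F$,

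$$\Big|\sum_{\text{stage}}g_{k,t}f^*(x_{k,t})\Big|\le440\sqrt2\,\lambda^2a_0\le H.\tag{13}$$

**Step 4: Stages that exhaust the feature budget.** Let $\Delta=\sum_{\text{stage}}(g_{k,t}-g^*_{k,t})^2$. We show that a stage ending by (II) with $V<P$ satisfies

$$\Delta/(2\beta)\ge2H.\tag{14}$$

The derivatives depend on the model features, so we need a bound that holds for all derivative arrays at once. We obtain it by Gaussian perturbation, as in PAC-Bayesian margin bounds [14].

Fix $s\le t$ and a level $j$, and write $a=a_j$. List the level-$j$ model features drawn during $[s,t]$ in order. The kernel $i_p$ and drawing time $s_p$ are determined before $\omega_p$ is revealed. For a fixed array $h$ indexed by $[K]\times[s,t]$, put

$$X_p(h)=\mathbf 1\{\bar G^h_{s_p,t}(\omega_p)\ge3\lambda a\},\qquad \mu_p(h)=\pi_{i_p}\big(\bar G^h_{s_p,t}\ge3\lambda a\big).$$

Since the data are fixed, $\mu_p(h)$ is the conditional mean of $X_p(h)$. Successive conditioning shows that $F(h)=\sum_p(\mu_p(h)/2-X_p(h))$ satisfies $\mathbb Ee^{F(h)}\le1$.

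Let $Q_0=\mathcal N(g^*,(a^2/n)I)$. By Fubini's theorem and Markov's inequality, $\mathbb E_{h\sim Q_0}e^{F(h)}\le e^\lambda$ except with probability $e^{-\lambda}$. Take a union bound over $(s,t,j)$.

Now let $[s,t]$ be the actual stage, and let $z\sim\mathcal N(0,(a^2/n)I)$. Applying (4) to the law of $g+z$ gives

$$\mathbb E_zF(g+z)\le\lambda+\frac{n\Delta}{2a^2}.$$

For fixed $\omega$ and $s_p$, the process $G^z_{s_p,u}(\omega)$ is a Gaussian random walk of total variance at most $a^2$. Thus $\Pr_z(\bar G^z_{s_p,t}(\omega)\ge\lambda a)\le2e^{-\lambda^2/2}\le2^{-\lambda}$. The triangle inequality and (9) yield

$$\mathbb E_zX_p(g+z)\le\mathbf 1\{p\text{ retired}\}+2^{-\lambda},\qquad \mathbb E_z\mu_p(g+z)\ge\pi_{i_p}(\bar G_{s_p,t}\ge4\lambda a)-2^{-\lambda}.$$

A stage has at most $2^\lambda$ model features, and at most $V$ of them are retired. Summing over all levels therefore gives

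$$\frac12\sum_p\pi_{i_p}(\bar G_{s_p,t}\ge4\lambda a_p)\le V+\lambda(\lambda+2)+\frac{n\Delta}{a_0^2}\le3P+\frac{n\Delta}{a_0^2}.\tag{15}$$

Apply (10) with $u=4\lambda a_0$, and use (12) and the monotonicity of $\bar G_{s_p,t}$ in $t$. Each model bundle of a complete epoch contributes at least $545/64-1/4\ge8$ to the sum in (15). By (II) there are at least $P$ such bundles, so the left side is at least $4P$. Hence $\Delta\ge Pa_0^2/n$. Since $P\ge\beta n/\Gamma$,

$$\frac\Delta{2\beta}\ge\frac{a_0^2}{2\Gamma}=1500\lambda^2a_0\ge2H.$$

**Step 5: Summing the stages.** Put $e_{k,t}=\hat f_t(x_{k,t})-f_t(x_{k,t})$. A convex function with $\beta$-Lipschitz derivative satisfies

$$\ell(u)-\ell(u^*)\le\ell'(u)(u-u^*)-\frac{(\ell'(u)-\ell'(u^*))^2}{2\beta}.$$

By (8) and (13), the regret against $f^*$ for the losses $\ell_{k,t}$ is therefore at most

$$\sum_{\text{stages}}\Big(H-\eta\Big(\frac V3-1\Big)-\frac\Delta{2\beta}\Big)+\sum_{k,t}g_{k,t}e_{k,t}.$$

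We have $\eta P/3=2H$ and $\eta\le H$. A stage with $V\ge P$ thus contributes at most zero. By (14), so does any other stage ending by (II). Only the final stage can remain, and it contributes at most $2H$.

For the second sum, $g_{k,t}e_{k,t}\le\ell'_{k,t}(f_t(x_{k,t}))e_{k,t}+\beta e_{k,t}^2$. The broadcast is unbiased, so Hoeffding's inequality gives $e_{k,t}^2\le2A^2\lambda/D$ for all $k,t$. The linear terms, summed over $k$, are martingale differences with ranges of length at most $2AK$. By the Hoeffding–Azuma inequality and (5),

$$\sum_{k,t}g_{k,t}e_{k,t}\le AK\sqrt{2T\lambda}+2A^2\lambda\beta n/D=O(\lambda^5\Gamma).$$

Finally, if the Moreau envelope is used, it lies between $\mathcal L-1/(2\beta)$ and $\mathcal L$. Returning to $\mathcal L$ then costs at most $n/(2\beta)=\Gamma/2$. Since $H=O(\lambda^4\Gamma)$, the lemma follows. ∎

It remains to analyze the mixing in Algorithm 2. Fix $k$ and $w\in\{0,1\}$. Expanding $(w_{k,t+1}-w)^2$ and telescoping gives

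$$\sum_t\zeta_{k,t}(w_{k,t}-w)\le\frac{\lceil\sqrt T\rceil}2+\frac T{2\lceil\sqrt T\rceil}\le2\sqrt T.$$

Except with probability $e^{-\lambda}$, replacing each $\zeta_{k,t}$ by its conditional mean adds at most $\sqrt{2T\lambda}$. By convexity,

$$\sum_t\big(\mathcal L(\hat y_{k,t},y_{k,t})-\mathcal L(u^w_{k,t},y_{k,t})\big)\le2A\big(2\sqrt T+\sqrt{2T\lambda}\big).\tag{16}$$

With probability at least $1-\delta$, Lemma 4 holds for all $K+1$ instances and (16) holds for all $k$ and $w$. Taking $w=1$ proves Theorem 1. Taking $w=0$ and summing over $k$ proves Theorem 2. ∎

## Appendix B: Proof of Theorem 3

Auxiliary symbols in this appendix are unrelated to those of the algorithm.

By conditioning on its randomness, we may assume that the protocol is deterministic. Let $\Pi$ be the list of uplink messages, ordered by time and then by client. Each message is a function of earlier messages and one sample. The prediction rule of a given client at a given time is a function of messages from earlier instants, and has at most $2^B$ possible values.

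The following information bound is of the type developed in [8, 15].

**Lemma 5.** *Suppose the samples are generated from i.i.d. pairs $(s,v)$, where $s$ is a uniform sign independent of $v\in\{\pm1\}^m$. Let $Q$ be a product law for $v$. For $j\in[m]$, let $Q_j$ have density $1+\epsilon_j(v_j-\mathbb E_Qv_j)\ge1/3$ relative to $Q$, where $|\epsilon_j|\le\epsilon$. Then the laws of the transcript satisfy*

$$\sum_j\mathrm{KL}(Q^\Pi\|Q_j^\Pi)\le5\epsilon^2nb.$$

*Proof.* Condition on the earlier messages, and let $Y$ be the next one. Put $p(y)=Q(Y=y)$ and $\mu(y)=\mathbb E_Q[v-\mathbb E_Qv\mid Y=y]$. Then $Q_j(Y=y)=p(y)(1+\epsilon_j\mu_j(y))\ge p(y)/3$.

KL divergence is at most chi-square divergence, so the conditional divergences sum to at most $3\epsilon^2\sum_yp(y)\|\mu(y)\|^2$. Jensen's inequality and Hoeffding's lemma give

$$p(y)e^{\|\mu(y)\|^2}\le\mathbb E_Qe^{\langle\mu(y),v-\mathbb E_Qv\rangle}\le e^{\|\mu(y)\|^2/2}.$$

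Thus $\|\mu(y)\|^2\le2\ln(1/p(y))$. The entropy of $Y$ is at most $b\ln2$, so each message contributes at most $6\epsilon^2b\ln2\le5\epsilon^2b$. The chain rule completes the proof. ∎

All constructions use $\mathcal L(u,y)=\psi_\beta(u-y)$ for some $1\le\beta\le\chi$. Here $\psi_\beta$ is the Huber function, equal to $\beta r^2/2$ for $|r|\le1/\beta$ and to $|r|-1/(2\beta)$ otherwise. It satisfies (as1) and (as2). Define the *gain* of a prediction $u$ as $\mathcal L(0,y)-\mathcal L(u,y)$.

For the Gaussian kernel $e^{-\|x-x'\|^2/2}$, the power series of $e^{\langle x,x'\rangle}$ shows that

$$x\mapsto\langle\theta,x\rangle e^{-\|x\|^2/2}\quad\text{has norm at most }\|\theta\|.\tag{17}$$

For $h:\{\pm1\}^m\to\mathbb R$, write $h(z)=\sum_{U\subseteq[m]}\hat h(U)\prod_{j\in U}z_j$ and $\|h\|^2=\sum_U\hat h(U)^2$.

It suffices to prove a lower bound for each term of (2), truncated at $n$, and then choose the construction giving the largest one.

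**The first term.** Take $\beta=1$ and labels $y=2s$ with $s=\pm1$. The gain of $u$ is at most $us$, with equality for $|u|\le1$. Give all clients the same fixed unit vector $x$ and the label $2s_t$, where the $s_t$ are independent uniform signs.

The protocol's expected gain is at most zero. The better of $\pm\kappa_1(\cdot,x)$ gains $K|\sum_ts_t|$, whose expectation is at least $K\sqrt{T/2}$ by Khintchine's inequality.

**The second term.** If $N<256$, this term is at most $16K\sqrt T$, so assume $N\ge256$. Keep the same loss, and take $d=N$ and $\kappa_i(x,x')=e^{-N(x_i-x_i')^2/2}$. Generate i.i.d. samples by $z=sv$, $x=z/\sqrt N$ and $y=2s$.

Let $Q$ be uniform on $\{\pm1\}^N$, and let $Q_i$ have density $1+\alpha v_i$, where

$$\alpha=\min\Big\{\frac12,\frac1{60}\sqrt{\frac N{nb}}\Big\}.$$

The data follow $Q_i$ for a uniformly random $i$. By (17) in the variable $\sqrt Nx_i$, some function of norm at most $\sqrt e/2<1$ in $\mathbb H_i$ equals $z_i/2$ on the data. Its expected gain per sample is $\alpha/2$.

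Consider one prediction rule $h(z)$. Clipping it to $[-2,2]$ cannot increase the loss. Given $h$, its expected gain under $Q_i$ is then at most $\alpha\hat h(\{i\})$. Parseval's identity gives $\frac1N\sum_i\hat h(\{i\})\le2/\sqrt N\le1/8$. By Lemma 5 and Pinsker's inequality,

$$\frac1N\sum_i\mathrm{TV}(Q^\Pi,Q_i^\Pi)\le\sqrt{\frac{5\alpha^2nb}{2N}}\le\frac1{32}.$$

Since $|\hat h(\{i\})|\le2$, the protocol's expected gain per sample is at most $\alpha(1/8+4/32)=\alpha/4$. Its expected regret is therefore at least $n\alpha/4$.

**The last two terms.** Let every kernel be $e^{-\|x-x'\|^2/2}$ in a dimension $m\ge4$ to be chosen. Set

$$\beta=\min\{\chi,\sqrt m/2\},\qquad a=\frac1{2\beta},\qquad\alpha=\frac1{am}\le\frac1{\sqrt m}.$$

Draw $w$ uniformly from $\{\pm1\}^m$, and let $Q_w$ be the product law with $\mathbb Ev_j=\alpha w_j$. Generate i.i.d. samples by $z=sv$, $x=z/\sqrt m$ and $y=as$. The gain of $u$ is at least $\beta(uy-u^2/2)$, with equality for $|u|\le a$.

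By (17), some $f\in\mathbb F$ equals $\langle w,z\rangle/(2m)$ on the data. It satisfies

$$\mathbb E[fy]=\frac1{2m},\qquad \mathbb E[f^2]\le\frac{\alpha^2m^2+m}{4m^2}\le\frac1{2m}.$$

Its expected gain per sample is therefore at least $\beta/(4m)$.

Now consider one prediction rule $h$, clipped to $[-a,a]$ without increasing the loss. Relative to the uniform law, $z$ has density

$$\frac12\prod_j(1+\alpha w_jz_j)+\frac12\prod_j(1-\alpha w_jz_j)\ge(1-\alpha^2)^{m/2}\ge\frac12 .$$

Given $h$ and $w$, the expected gain is thus at most $\beta(a\Psi_h(w)-\|h\|^2/4)$, where

$$\Psi_h(w)=\mathbb E_{Q_w}[s\,h(sv)]=\sum_{|U|\text{ odd}}\alpha^{|U|}\hat h(U)\prod_{j\in U}w_j.$$

Let $w^j$ denote $w$ with coordinate $j$ flipped. We use two facts about the uniform cube [18, Sections 5.1–5.2]. The logarithmic Sobolev inequality states that

$$\mathrm{Ent}(F^2)\le\frac12\mathbb E\sum_j(F(w)-F(w^j))^2,\tag{18}$$

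where $\mathrm{Ent}(Z)=\mathbb E[Z\ln Z]-\mathbb EZ\ln\mathbb EZ$. By Herbst's argument, if $\sum_j(F(w)-F(w^j))^2\le\nu$ everywhere, then $\ln\mathbb Ee^{r(F-\mathbb EF)}\le r^2\nu/4$ for $r>0$.

Since $|U|\le2^{|U|-1}$, we have $\sum_{U\ni j}|U|\alpha^{2|U|}\le\alpha^2(1+2\alpha^2)^{m-1}\le8\alpha^2$. The Cauchy–Schwarz inequality then gives

$$\sum_j(\Psi_h(w)-\Psi_h(w^j))^2\le32\alpha^2\sum_j\sum_{U\ni j}\frac{\hat h(U)^2}{|U|}\le32\alpha^2\|h\|^2.$$

For fixed $h$, the function $\Psi_h$ has mean zero. Herbst's bound with $r=am^2/32$, together with $a\alpha=1/m$, yields

$$\mathbb E_w\exp\Big(\frac{m^2}{32}\Big(a\Psi_h(w)-\frac{\|h\|^2}4\Big)\Big)\le1.$$

Apply (4) to the joint law of $(w,h)$ and the product of its marginals. The protocol's expected gain on this sample is at most $32\beta I(w;h)/m^2$. Consequently, if every prediction rule has $I(w;h)\le m/256$, then

$$\mathbb E\,\mathcal R_{s,T}\ge\frac{n\beta}{8m}=\frac n8\min\Big\{\frac\chi m,\frac1{2\sqrt m}\Big\}.\tag{19}$$

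*Downlink.* A rule has at most $2^B$ possible values, so $I(w;h)\le B$. Taking $m=256B$ in (19) gives the fourth term of (2).

*Uplink.* The density of $Q_{w^j}$ relative to $Q_w$ is

$$1-\frac{2\alpha w_j}{1-\alpha^2}(v_j-\alpha w_j)\ge\frac{1-\alpha}{1+\alpha}\ge\frac13.$$

Lemma 5 therefore applies with $\epsilon=8\alpha/3$. As in [16], we pass to mutual information through a logarithmic Sobolev inequality. Apply (18) to $F(w)=\sqrt{Q_w^\Pi(\tau)}$ and sum over transcripts $\tau$. The left sides sum to $I(w;\Pi)$. Using $\sum(\sqrt p-\sqrt q)^2\le\mathrm{KL}(p\|q)$, we obtain

$$I(w;h)\le I(w;\Pi)\le\frac12\mathbb E_w\sum_j\mathrm{KL}(Q_w^\Pi\|Q_{w^j}^\Pi)\le18\alpha^2nb=18nb\min\Big\{\frac{4\chi^2}{m^2},\frac1m\Big\}.$$

This is at most $m/256$ for $m=\lceil70\min\{(nb)^{1/2},(\chi^2nb)^{1/3}\}\rceil$. Substituting into (19) gives a constant multiple of $\min\{(n^3/b)^{1/4},(\chi n^2/b)^{1/3}\}$, the third term of (2).

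For the statement about one client, give that client the hard data for $K=1$ and give all others fixed data. The server can simulate the other clients, so the one-client bound applies. ∎
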